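\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Posterior Propriety for the Generalized Gamma Distribution under the Modified Reference Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ramos and Louzada that their modified reference prior for the generalized gamma distribution has a proper posterior. One pointwise bound on the likelihood reduces the problem to integrating a probability density and an exponential function. The parameter space is not subdivided, and neither Stirling's formula nor incomplete gamma functions are used. The proof covers every sample with at least two distinct values, and we show that the posterior is improper for all other samples.
\end{abstract}

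\section{Introduction}

The Generalized Gamma (GG) distribution of Stacy (1962) brings the gamma and Weibull models together in one three-parameter family, with the log-normal model as a limit. The usual objective priors for its parameters have infinite mass, so the existence of the posterior distribution has to be proved.

Ramos \& Louzada (2014) study several reference priors, in the sense of Bernardo (1979), and report that their posteriors are improper. Their main result (Theorem 3.8) is that a modification of one of these priors has a proper posterior. They integrate out the scale parameter exactly, cut the remaining quadrant into four regions and estimate each region through an incomplete gamma function. Six constants are asserted to exist along the way. To verify this, one needs the behavior at zero and at infinity of $\Gamma(n\phi)/\Gamma(\phi)^n$, of the trigamma function and of two auxiliary functions of the sample.

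In later work, Ramos et al. (2017) obtain a proper posterior from a hybrid Jeffreys-reference prior, and Achcar et al. (2017) obtain one from a modification of Jeffreys' rule. Ramos et al. (2023) develop a calculus of asymptotic comparisons and use it to characterize propriety for product priors with power-law tails. Their criterion (Theorems 2.13--2.15 of the arXiv version) contains the 2014 theorem and also covers priors that are not considered here.

Our proof bounds the likelihood before any integration. It uses the log-gamma form of the model (Prentice, 1974) and two elementary remarks. Two distinct observations cannot both be close to the mode, and a density $g$ that decreases on $(0,\infty)$ satisfies $sg(s)\le1$. Devices of this kind are known for location-scale models of fixed shape: Desgagn\'e (2015), for instance, works with a bound on $|s|g(s)$ and with half the distance between observations. Here the shape is unknown and its prior has infinite mass at both ends. What we add is a convexity step that leaves a single value of the density, whose integral against this prior is bounded by that of an exponential function.

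Section 2 contains the facts about the GG distribution that we need. Section 3 first identifies the improper cases and then proves the theorem. The proof of the theorem, in Section \ref{secmod}, is independent of Section \ref{secimp}. Section 4 closes with some comments.

\section{Generalized Gamma Distribution}

The GG density with positive parameters $\boldsymbol{\theta}=(\phi,\mu,\alpha)$ is
\begin{equation*}
f(t|\boldsymbol{\theta})=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\left(-(\mu t)^{\alpha}\right),\qquad t>0.
\end{equation*}
Put $y=\log\phi-\alpha\log(\mu t)$, so that $(\mu t)^\alpha=\phi e^{-y}$. Then $tf(t|\boldsymbol{\theta})=\alpha g_\phi(y)$, where
\begin{equation*}
g_\phi(y)=m(\phi)e^{-\phi H(y)},\qquad H(y)=e^{-y}-1+y,\qquad m(\phi)=\frac{\phi^\phi e^{-\phi}}{\Gamma(\phi)}.
\end{equation*}
By this change of variable, $g_\phi$ is a probability density on the real line. The formula for $m(\phi)$ will not be used again.

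The function $H$ is convex, vanishes at $0$ and increases on $[0,\infty)$. Also $H(y)\ge H(|y|)$, because $H(-s)-H(s)=2(\sinh s-s)\ge0$ for $s\ge0$. In particular $g_\phi\le m(\phi)$. Since $H(s)\sim s^2/2$ at zero and $H(s)\sim s$ at infinity, for each fixed $b>0$ we have
\begin{equation}\label{order}
\frac{\alpha}{H(\alpha b)}\asymp1+\frac1\alpha,\qquad\alpha>0,
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between positive constants.

The priors involve the trigamma function $\psi'(\phi)=\sum_{k\ge0}(\phi+k)^{-2}$. We write $\sigma=\sqrt{\psi'(\phi)}$ and $m=m(\phi)$.

\begin{proposition}\label{basic}
For all $\phi>0$ and $s>0$,
\begin{equation*}
\mathrm{(a)}\ \ sg_\phi(s)\le1,\qquad
\mathrm{(b)}\ \ \phi H(\sigma)\le1,\qquad
\mathrm{(c)}\ \ \sigma m\le e.
\end{equation*}
\end{proposition}
\begin{proof}
As $g_\phi$ decreases on $[0,s]$, we have $sg_\phi(s)\le\int_0^sg_\phi(y)\,dy\le1$. Comparing the series for $\psi'$ with an integral gives $\phi^{-2}\le\sigma^2\le\phi^{-2}+\phi^{-1}$, whence $\phi\sigma^2\le1+\phi^{-1}\le1+\sigma$. From $e^{-\sigma}\le1/(1+\sigma)$ we then get $H(\sigma)\le\sigma^2/(1+\sigma)\le1/\phi$. Finally, $\sigma m=\sigma g_\phi(\sigma)e^{\phi H(\sigma)}\le e$ by (a) and (b).
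\end{proof}

The number $\sigma$ is the standard deviation of $g_\phi$. Thus (c) is a weak form of the known bounds $1/\sqrt{12}\le\sigma m\le1$ for log-concave densities (see Bobkov \& Chistyakov, 2015), which we do not need.

\section{Reference Bayesian Analysis}

Let $t_1,\ldots,t_n>0$ be the observed values of a random sample from the GG distribution, and let $y_i=\log\phi-\alpha\log(\mu t_i)$. We consider priors of the form
\begin{equation}\label{prior}
\pi(\alpha,\mu,\phi)\propto\frac{\pi(\alpha)\sqrt{\psi'(\phi)}}{\mu},
\end{equation}
where $\pi(\alpha)\ge0$ is measurable and not almost everywhere zero. The corresponding posterior is
\begin{equation}\label{post}
p(\boldsymbol{\theta}|\boldsymbol{t})=\frac1d\,\frac{\pi(\alpha)\sqrt{\psi'(\phi)}}{\mu}\prod_{i=1}^nf(t_i|\boldsymbol{\theta}),
\end{equation}
and it is proper when the normalizing constant $d$ is finite. All the factors are nonnegative, so Tonelli's theorem gives
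\begin{equation}\label{defd}
d=\frac{1}{t_1\cdots t_n}\int_0^\infty\pi(\alpha)J(\alpha)\,d\alpha,
\end{equation}
where
\begin{equation*}
J(\alpha)=\int_0^\infty\sigma I(\alpha,\phi)\,d\phi,\qquad
I(\alpha,\phi)=\int_0^\infty\alpha^n\prod_{i=1}^ng_\phi(y_i)\,\frac{d\mu}{\mu}.
\end{equation*}
The relevant condition on the prior will be
\begin{equation}\label{cond}
\int_0^\infty\left(1+\frac1\alpha\right)\pi(\alpha)\,d\alpha<\infty.
\end{equation}

\subsection{Priors and samples with an improper posterior}\label{secimp}

This subsection serves only to show that the hypotheses of Theorem \ref{main} cannot be weakened.

\begin{proposition}\label{improper}
The posterior (\ref{post}) is improper if (\ref{cond}) fails. It is also improper if $t_1=\cdots=t_n$, and in particular if $n=1$.
\end{proposition}
\begin{proof}
The logarithm of a gamma variable of shape $\phi$ has variance $\psi'(\phi)$, so $g_\phi$ has variance $\sigma^2$. By Chebyshev's inequality, $g_\phi$ gives mass at least $3/4$ to an interval of length $4\sigma$. Hence $\sigma m\ge3/16>1/6$.

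Let $R=\log(\max_it_i/\min_it_i)$ and take any $b>R$. The $y_i$ all lie in $[0,\alpha b]$ when $\log\mu$ belongs to a certain interval of length $b-R$. Therefore
\begin{equation*}
I(\alpha,\phi)\ge(b-R)(\alpha m)^ne^{-n\phi H(\alpha b)}.
\end{equation*}
If $\phi\ge1/H(\alpha b)$, then $\alpha b\ge\sigma$ by Proposition \ref{basic}(b), so that $\alpha m\ge1/(6b)$ and $\sigma(\alpha m)^n\ge6^{-n}b^{1-n}\alpha$. Integrating over these values of $\phi$,
\begin{equation*}
J(\alpha)\ge\frac{(b-R)\,b^{1-n}}{n(6e)^n}\,\frac{\alpha}{H(\alpha b)}.
\end{equation*}
The first claim now follows from (\ref{order}) and (\ref{defd}). If $R=0$, fix $\alpha$ and let $b\to0$. The right side grows like $b^{-n}$, so $J(\alpha)=\infty$ for every $\alpha$, and $d=\infty$.
\end{proof}

The choices $\pi(\alpha)=\alpha$ and $\pi(\alpha)=1/\alpha$ violate (\ref{cond}), which recovers Propositions 3.4 and 3.7 of Ramos \& Louzada (2014).

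\subsection{Modified Reference Prior}\label{secmod}

The modified reference prior of Ramos \& Louzada (2014) is (\ref{prior}) with
\begin{equation}\label{modified}
\pi(\alpha)=\alpha^{\frac12-\frac{2\alpha}{1+\alpha}}.
\end{equation}
This function is asymptotic to $\alpha^{1/2}$ at zero and to $\alpha^{-3/2}$ at infinity, so it satisfies (\ref{cond}).

Their theorem is stated without a condition on the sample. Its proof, however, takes the arithmetic mean of the $t_i^\alpha$ to be strictly larger than their geometric mean, which says that the $t_i$ are not all equal. We make this assumption explicit; by Proposition \ref{improper} it is necessary.

\begin{theorem}\label{main}
Suppose that $t_1,\ldots,t_n$ are not all equal. Then the posterior (\ref{post}) is proper whenever (\ref{cond}) holds. In particular it is proper under the modified reference prior, that is,
\begin{equation*}
\int\limits_{(0,\infty)^3}\frac{\alpha^{n+\frac12-\frac{2\alpha}{1+\alpha}}\sqrt{\psi'(\phi)}}{\Gamma(\phi)^n}\,\mu^{n\alpha\phi-1}\left\{\prod_{i=1}^nt_i^{\alpha\phi-1}\right\}\exp\left\{-\mu^\alpha\sum_{i=1}^nt_i^\alpha\right\}d\boldsymbol{\theta}<\infty.
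\end{equation*}
\end{theorem}
\begin{proof}
Label the sample so that $t_1\ne t_2$, and put $\delta=|\log(t_1/t_2)|/(2n-2)>0$. Since $|y_1-y_2|=2(n-1)\alpha\delta$, there is $j\in\{1,2\}$ with $|y_j|\ge(n-1)\alpha\delta$. As $H$ is convex and $H(0)=0$,
\begin{equation*}
H(y_j)\ge H\big((n-1)\alpha\delta\big)\ge(n-1)H(\alpha\delta),
\end{equation*}
and so $m^{n-2}g_\phi(y_j)\le g_\phi(\alpha\delta)^{n-1}$. Bounding each factor with $i\ge3$ by $m$, we obtain for every $\boldsymbol{\theta}$
\begin{equation}\label{key}
\prod_{i=1}^ng_\phi(y_i)\le\big\{g_\phi(y_1)+g_\phi(y_2)\big\}\,g_\phi(\alpha\delta)^{n-1}.
\end{equation}

Because $g_\phi$ is a probability density, $\int_0^\infty\alpha g_\phi(y_i)\,d\mu/\mu=1$. Moreover $\alpha g_\phi(\alpha\delta)\le1/\delta$ by Proposition \ref{basic}(a). Hence
\begin{equation*}
I(\alpha,\phi)\le2\big\{\alpha g_\phi(\alpha\delta)\big\}^{n-1}\le2\delta^{2-n}\alpha\,m\,e^{-\phi H(\alpha\delta)}.
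\end{equation*}
Multiplying by $\sigma$ and using Proposition \ref{basic}(c),
\begin{equation*}
J(\alpha)\le2e\,\delta^{2-n}\alpha\int_0^\infty e^{-\phi H(\alpha\delta)}\,d\phi=2e\,\delta^{2-n}\frac{\alpha}{H(\alpha\delta)}.
\end{equation*}
By (\ref{order}), this is at most a constant times $1+1/\alpha$. So $d<\infty$ by (\ref{defd}) and (\ref{cond}).
\end{proof}

\section{Final Comments}

The theorem of Ramos \& Louzada (2014) has been reduced to Proposition \ref{basic} and the inequality (\ref{key}). Both hold on the whole parameter space, which is why no regions have to be distinguished. No estimate of the gamma function is imported, since the required bound on $m(\phi)$ follows from the fact that $g_\phi$ integrates to one. The argument applies from $n=2$ on, with or without ties, as soon as two observations differ.

For a fixed sample of this kind, only a constant factor is lost: the two proofs in Section 3 show together that $J(\alpha)\asymp1+1/\alpha$. Consequently (\ref{cond}) is necessary and sufficient for propriety in the class (\ref{prior}), with no power-law assumption on $\pi(\alpha)$. The particular exponent in (\ref{modified}) matters only through this condition.

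\end{document}
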